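\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\title{An Exponential Threshold for the Local Diversity\\ of Condorcet Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karpov, Markstr\"om, Riis and Zhou proved that a Condorcet domain on sufficiently many alternatives has $k$ alternatives which are ranked in at most $2^{k-1}$ ways. Their proof uses Ramsey's theorem for triples and needs a number of alternatives which is doubly exponential in $k$.

We show that the true threshold is singly exponential: it lies between $2^{k-2}+1$ and $C^k$ for an absolute constant $C$. For coherent domains it is exactly $2^{k-2}+1$. We also show that the number of alternatives which forces a unitary Condorcet domain to have $k$ alternatives with the same never condition on all triples, read along the natural order, is $2^{k^{3+o(1)}}$.
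\end{abstract}

\section{Introduction}

Majority voting can produce cycles, and the classical remedy is to limit the rankings which voters may submit. A set of rankings on which the majority relation of an odd number of voters is always transitive is called a Condorcet domain. The best known example is Black's single-peaked domain \cite{black}, which has $2^{n-1}$ orders on $n$ alternatives. Since such a restriction rules out most opinions, one wants to know how much variety it can leave.

If variety is measured by the number of orders, then Black's domain is far from optimal. A series of constructions \cite{fishburn,ks,coherent,improved} has raised the growth rate, and the recent spin domains \cite{spin} have $\Omega(2.234^n)$ orders.

Karpov, Markstr\"om, Riis and Zhou \cite{local} proposed a local measure. They call a domain \emph{$(k,s)$-abundant} if every $k$ alternatives are ranked in at least $s$ ways. Black's domain is $(k,2^{k-1})$-abundant, and their main result, \cite[Theorem 4]{local}, says that this cannot be beaten when $n$ is large. More precisely, it gives the existence of the following two thresholds, each of which we take to be as small as possible.
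\begin{itemize}
\item A Condorcet domain on at least $R_s(k)$ alternatives has $k$ alternatives which are ranked in at most $2^{k-1}$ ways.
\item A unitary Condorcet domain on at least $R_u(k)$ alternatives has $k$ alternatives whose triples all satisfy the same never condition.
\end{itemize}
They show that $R_s(k)\le R_u(k)$ and bound $R_u(k)$ by the six-colour Ramsey number for triples, which is $2^{2^{\Theta(k)}}$ (see \cite{cfs}). Their computations give $R_s(4)=5$ and $R_s(5)=9$. Abundance has since been used in the search for large domains \cite{improved}, but we know of no improvement of the doubly exponential bound, and of no exponential lower bound for $R_s(k)$.

In this paper we find the type of growth of both thresholds. For $k\ge4$ and an absolute constant $C$ we prove
\[
2^{k-2}+1\le R_s(k)\le C^k
\qquad\text{and}\qquad
2^{(k-2)^3}<R_u(k)\le k^{29k^3}.
\]
Thus, on $n$ alternatives, Black's domain has optimal abundance for every $k\le\log_C n$, while a single domain beats it for all $k$ with $\lceil\log_2n\rceil+2\le k\le n$. The lower bound for $R_s(k)$ agrees with both computed values, and we prove that it is the exact threshold among coherent domains, the class which contains the set-alternating and spin domains. Our constant $C$ is very large, and we do not determine the base of the exponential for general domains.

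The domain behind the lower bound for $R_s(k)$ is not new. It arises by iterating the concatenation and shuffle scheme of Karpov and Slinko \cite{ks}, and it is a spin domain \cite{spin} with all spins equal. What we add is its abundance. The upper bounds build on the cups and caps theorem of Erd\H{o}s and Szekeres \cite{es35}, on its proofs by labelling \cite{seidenberg,fpss,ms}, and on the greedy method of Erd\H{o}s and Rado \cite{er}.

Section \ref{sec:background} fixes the notation. Section \ref{sec:coherent} contains the lower bound for $R_s(k)$ and the exact result for coherent domains. Section \ref{sec:rich} bounds the size of minimally rich domains, which is used in Section \ref{sec:upper} to prove the upper bound for $R_s(k)$. Section \ref{sec:uniform} treats $R_u(k)$, and Section \ref{sec:conclusion} concludes.

\section{Background and Notation}\label{sec:background}

A \emph{domain} $D$ is a nonempty set of linear orders on a finite set $X$ of alternatives. Orders are written as strings with the best alternative first, and $D(A)$ is the set of restrictions of the orders in $D$ to $A\subseteq X$. A string \emph{occurs} if it is such a restriction.

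A \emph{never condition} on a triple says that a given member of the triple is never first, never in the middle, or never last within it. By the criterion of Sen \cite{sen}, see also \cite{fishburn}, $D$ is a Condorcet domain if and only if each triple satisfies a never condition. Equivalently, the strings $xyz$, $yzx$ and $zxy$ never all occur. The domain is \emph{peak-pit} if each triple satisfies a never-first or never-last condition. It is \emph{ample} if each pair is ranked in both ways, and \emph{copious} if each triple is ranked in four ways. In a copious Condorcet domain each triple satisfies exactly one never condition.

The set $X$ carries a \emph{natural order} $<$, and $D$ is \emph{unitary} if it contains the increasing order. Any domain becomes unitary after relabelling. Following Fishburn \cite{fishburn}, $iNj$ means that the $i$th smallest member of a triple is never in position $j$. A domain is \emph{coherent} \cite{coherent} if, for a suitable labelling, every triple satisfies $1N3$ or $3N1$.

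\begin{definition}
A set $A\subseteq X$ is \emph{thin} if $|D(B)|\le2^{|B|-1}$ for every nonempty $B\subseteq A$. In a unitary domain, $A$ is \emph{uniform} if one condition $iNj$ holds on all triples in $A$.
\end{definition}

Both properties pass to subsets of $A$, and adding orders to $D$ creates no new thin or uniform sets.

Let $V_{xy}$ be the set of orders in $D$ which rank $x$ above $y$. Two subsets of $D$ are \emph{nested} if one contains the other. They \emph{cross} if all four regions of their Venn diagram in $D$ are nonempty. In a unitary domain we put $I_{xy}=I_{yx}=V_{yx}$ for $x<y$. None of these sets contains the increasing order, so any two of them are nested, disjoint or crossing. For $x<y<z$ we have
\begin{equation}\label{eq:trans}
I_{xy}\cap I_{yz}\subseteq I_{xz}\subseteq I_{xy}\cup I_{yz},
\end{equation}
and the six never conditions which are possible in a unitary domain read
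\[
\begin{array}{lll}
2N3:\ I_{yz}\subseteq I_{xy},\qquad & 1N3:\ I_{xy}\cap I_{xz}=\emptyset,\qquad & 1N2:\ I_{xy}=I_{xz},\\[2pt]
2N1:\ I_{xy}\subseteq I_{yz}, & 3N1:\ I_{xz}\cap I_{yz}=\emptyset, & 3N2:\ I_{xz}=I_{yz}.
\end{array}
\]
By \emph{reflection} we mean reversing all orders in $D$ together with the natural order. This preserves the sets $I_{xy}$ and exchanges the two rows above.

\begin{lemma}\label{lem:basic}
Let $D$ be a Condorcet domain on $n$ alternatives.
\begin{enumerate}
\item If $V_{yx}$ and $V_{zx}$ cross, then $y$ or $z$ is never in the middle of $\{x,y,z\}$. That is, $V_{yz}=V_{yx}$ or $V_{zy}=V_{zx}$.
\item $D$ is peak-pit if and only if no two sets $V_{yx}$, $V_{zx}$ cross.
\item Let $D$ be unitary and ample, and let $p<x<y$. If $I_{py}$ is nested with both $I_{px}$ and $I_{xy}$, then $I_{px}$ and $I_{xy}$ are nested.
\item Either some $k$ alternatives are ranked in only one way, or $D$ has an ample restriction to at least $n/k$ alternatives.
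\end{enumerate}
\end{lemma}
\begin{proof}
If the sets cross, then $yxz$ and $zxy$ occur and $x$ takes all three positions. Only the two conditions in point 1 remain possible, and $D$ is not peak-pit. Conversely, suppose each member of a triple is sometimes first and sometimes last. One member, say $z$, is then never in the middle. So $xyz$, $yxz$, $zxy$ and $zyx$ all occur, and $V_{yx}$ crosses $V_{zx}$. This proves points 1 and 2.

In point 3, ampleness excludes $1N3$ and $3N1$, and each of the other four conditions gives the conclusion. For point 4, consider the partial order of unanimous preference. If it has no chain of size $k$, then it is a union of fewer than $k$ antichains.
\end{proof}

A Condorcet domain is \emph{closed} if it contains the majority order of any three of its orders. We need two standard facts, see \cite{ps}. First, every Condorcet domain lies in a closed one with the same never conditions. Indeed, each forbidden string is specified by two comparisons, and if the majority of three orders makes both comparisons then so does one of the three. Second, closed domains have the \emph{Helly property}: pairwise intersecting sets of the form $V_{xy}$ have a common order. For three or more sets, choose by induction an order $\pi_i$ in all sets except possibly the $i$th, for $i=1,2,3$, and take their majority.

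\section{Local diversity of coherent domains}\label{sec:coherent}

Order $X=\{0,1\}^t$ lexicographically. If $J\subseteq X$ has at least two members, the first coordinate on which they do not all agree splits $J$ into a lower part $J_0$ and an upper part $J_1$.

\begin{definition}
The domain $T_t$ consists of all orders on $\{0,1\}^t$ which satisfy $1N3$ on each triple $J$ with $|J_0|=2$, and $3N1$ on each triple $J$ with $|J_1|=2$.
\end{definition}

\begin{theorem}\label{thm:lower}
The coherent domain $T_t$ is $(k,2^{k-1}+1)$-abundant whenever $t+2\le k\le2^t$. Hence $R_s(k)\ge2^{k-2}+1$ for $k\ge4$.
\end{theorem}
\begin{proof}
A \emph{block order} on $S\subseteq X$ is formed as follows. Cut $S$ into intervals, called blocks, and list the blocks in increasing order. Arrange each block $J$ with $|J|\ge2$ as a shuffle of the increasing lists $J_0$ and $J_1$ which begins in $J_1$ and ends in $J_0$. These are the shuffles used for counting in \cite{spin}, and there are $\binom{|J|-2}{|J_0|-1}$ of them.

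Every block order on $X$ lies in $T_t$. Indeed, suppose it ranks $x$ last among $x<y<z$. Then all three lie in one block $J$, with $x\in J_0$ and $y,z\in J_1$, so this triple was not assigned $1N3$. The argument for $3N1$ is symmetric.

Every block order on $S$ extends to one on $X$. To see this, replace each block $J$ by the interval $J'=[\min J,\max J]$ of $X$, and make all remaining alternatives singleton blocks. If $|J|\ge2$, then $J$ and $J'$ split at the same coordinate. Insert each new member of $J'_0$ directly after its predecessor, and each new member of $J'_1$ directly before its successor. This gives a shuffle of the required kind.

A block order determines its blocks, since an initial segment of $S$ is ranked above its complement exactly when it is a union of blocks. For if an initial segment of a block $J$ contains the first entry $\min J_1$ of the shuffle, then it also contains the last entry $\max J_0$.

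There are $2^{|S|-1}$ ways to cut $S$. Hence $|T_t(S)|\ge2^{|S|-1}$, with strict inequality if some interval $J$ of $S$ has $|J_0|,|J_1|\ge2$. Suppose there is no such interval. Then $S$ splits into a singleton and an interval whose members agree on at least one more initial coordinate, and the same applies again to that interval. This can be repeated at most $t$ times, so $|S|\le t+1$. The bound for $R_s(k)$ is the case $t=k-2$.
\end{proof}

For the converse we need a way to enlarge thin sets.

\begin{lemma}\label{lem:apex}
Let $S=\{z_1,\dots,z_m\}$ be thin and let $x\notin S$. Suppose that one of the following holds on all triples $\{x,z_i,z_j\}$ with $i<j$:
\[
\text{(a) $z_j$ is never first;}\qquad
\text{(b) $z_i$ is never last;}\qquad
\text{(c) $x$ is never in the middle.}
\]
Then $S\cup\{x\}$ is thin.
\end{lemma}
\begin{proof}
The hypothesis passes to subsets of $S$, so it suffices to show that $|D(S\cup\{x\})|\le2^m$. In case (a), each order begins with $z_1\cdots z_jx$ for some $0\le j\le m$. There are at most $1+\sum_{j=0}^{m-1}2^{m-j-1}=2^m$ such orders. Case (b) is symmetric. In case (c), $x$ is first or last, which gives at most $2|D(S)|\le 2^m$ orders.
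\end{proof}

\begin{theorem}\label{thm:coherent}
For $k\ge2$, every coherent domain on more than $2^{k-2}$ alternatives has a thin set of size $k$. Hence, for $n\ge k\ge4$, a coherent $(k,2^{k-1}+1)$-abundant domain on $n$ alternatives exists if and only if $n\le2^{k-2}$.
\end{theorem}
\begin{proof}
We use induction on $k$, the case $k=2$ being trivial. Let $X=\{1,\dots,n\}$. If $n$ is always last, add it to a thin $(k-1)$-set among the other alternatives. Otherwise let $i$ be the smallest alternative which some order $\sigma$ ranks below $n$. Let $U$ be the set of $j>i$ which $\sigma$ ranks above $i$, and let $L=X\setminus U$. Thus $n\in U$ and $i\in L$.

For $j<j'$ in $U$, the order $\sigma$ violates $1N3$ on $\{i,j,j'\}$, so this triple satisfies $3N1$. Lemma \ref{lem:apex}(a) therefore lets us add $i$ to any thin subset of $U$.

For $j<j'$ in $L$, the triple $\{j,j',n\}$ satisfies $1N3$. If $j<i$, this holds because $j$ is always above $n$. If $j\ge i$, it holds because $\sigma$ ranks $n$ first in the triple and so violates $3N1$. Lemma \ref{lem:apex}(b) therefore lets us add $n$ to any thin subset of $L$.

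One of $U$ and $L$ has more than $2^{k-3}$ members and so contains a thin $(k-1)$-set. This completes the induction. For $n\le2^{k-2}$, restrictions of $T_{k-2}$ give the required abundant domains.
\end{proof}

\section{A note on minimal richness}\label{sec:rich}

A domain is \emph{minimally rich} if every alternative is ranked first by some order. If such a domain is peak-pit, then every triple has a never-last condition, and the size is known to be at most $2^{n-1}$ \cite{slinko}. We need the same bound when never-middle conditions are present.

\begin{prop}\label{prop:rich}
Let $D$ be a Condorcet domain. If every member of $A$ is first in some order of $D(A)$, then $A$ is thin. The same holds with ``last'' in place of ``first''.
\end{prop}
\begin{proof}
By symmetry we treat only the first statement. We may assume that $A=X$, that $n=|X|\ge2$, and by induction that all proper subsets are thin. Let $D_a$ be the set of orders which rank $a$ last, and let $B=\{a:D_a\ne\emptyset\}$.

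For $c\in B$, any two sets $V_{yc}$ and $V_{zc}$ are nested or cross, since $c$ is sometimes first and sometimes last. Moreover,
\begin{equation}\label{eq:last}
\text{if } V_{yc}\subsetneq V_{zc},\text{ then $z$ is never last in }\{c,y,z\}.
\end{equation}
Indeed, $zcy$ occurs and $ycz$ does not. As $y$ is sometimes first, $yzc$ occurs, and hence $cyz$ does not.

Fix $a\in B$. Let $G_a$ be the graph on $X\setminus\{a\}$ whose edges are the pairs ranked in both ways within $D_a$. We claim that if $b,c\in B\setminus\{a\}$ and $V_{ba}\ne V_{ca}$, then $b$ and $c$ lie in different components of $G_a$.

By \eqref{eq:last} these two sets cross. By Lemma \ref{lem:basic}(1) we may assume that $V_{cb}=V_{ca}$. Put $P=\{y\ne a,c: V_{cy}=V_{ca}\}$, so that $b\in P$ and $c\notin P$. Suppose that an edge joins $y\in P$ to $z\notin P$. Throughout $D_a$ the alternative $c$ is above $y$. Hence $z\ne c$, and both $cyza$ and $zya$ occur.

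Now compare $V_{zc}$ with $V_{yc}=V_{ac}$. They differ since $z\notin P$. By \eqref{eq:last} neither is a proper subset of the other, since $a\in B$ and $cyz$ occurs. So they cross. Apply Lemma \ref{lem:basic}(1) to $\{c,y,z\}$ and to $\{c,z,a\}$. As $cyza$ occurs, we get
\[
V_{zy}=V_{zc}\qquad\text{and}\qquad V_{az}=V_{ac}.
\]
Hence $V_{yz}$ crosses $V_{az}$. As $zya$ occurs, the same lemma gives $V_{ay}=V_{az}$, and so $V_{ay}=V_{ac}=V_{yc}$. Thus $a$ is above $y$ whenever $y$ is above $c$, and $y$ is never first. This contradiction proves the claim.

Let $d(a)$ be the number of distinct sets $V_{ba}$ with $b\in B\setminus\{a\}$. Then $G_a$ has at least $d(a)$ components. An order in $D_a$ is determined by its restrictions to the components, which are thin. Hence $|D_a|\le2^{n-1-d(a)}$.

Finally, from each pair of complementary subsets of $D$ select one member, uniformly and independently. The sets $V_{ba}$ all contain $D_a$, so no two are complementary, and they are all selected with probability $2^{-d(a)}$. For distinct $a,b\in B$ these events are disjoint, since $V_{ab}$ and $V_{ba}$ are complementary. So $\sum_{a\in B}2^{-d(a)}\le1$, and $|D|\le2^{n-1}$.
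\end{proof}

\section{Ramsey bounds for abundance}\label{sec:upper}

We first bound the threshold for peak-pit domains and then deal with never-middle conditions.

The halving step in Theorem \ref{thm:coherent} has the following general form. Let $D$ be unitary and ample. For $Z\subseteq X$ with $|Z|\ge2$, put $p=\min Z$ and $q=\max Z$, and fix $\sigma\in I_{pq}$. Let $Z^+$ be the set of members of $Z$ which $\sigma$ ranks above $p$, and let $Z^-=Z\setminus Z^+$. Then $p\notin Z^+$, $q\notin Z^-$, and
\begin{equation}\label{eq:split}
\sigma\in I_{px}\ \text{ for all }x\in Z^+,\qquad
\sigma\in I_{xq}\ \text{ for all }x\in Z^-.
\end{equation}

\begin{definition}
A \emph{splitting tree} has root $X$ and singleton leaves, and the children of each other node $Z$ form a partition of $Z$ which refines $\{Z^+,Z^-\}$. A step into a subset of $Z^+$ has the \emph{left pivot} $\min Z$. A step into a subset of $Z^-$ has the \emph{right pivot} $\max Z$.
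\end{definition}

Here the root is split by the same rule as every other non-singleton node. On the path to a leaf $\{y\}$ the left pivots increase and are smaller than $y$. The node entered at any step contains $y$ and all later pivots.

\subsection{Peak-pit domains}

The next lemma is a weak form of Li's theorem that maximal peak-pit domains are connected \cite{li}. We include a short proof.

\begin{lemma}\label{lem:simple}
Every ample unitary peak-pit domain lies in a closed peak-pit domain in which distinct pairs $\{x,y\}$ have distinct sets $I_{xy}$.
\end{lemma}
\begin{proof}
Let $D$ be inclusion-maximal among the peak-pit domains containing the given one. Then $D$ is closed. Suppose two pairs have the same set $I$. Choose $\pi\in I$ and $\pi'\in D\setminus I$ so that the set $E$ of pairs on which they disagree is as small as possible. Then $|E|\ge2$. By minimality, the majority of $\pi$, $\pi'$ and any $\rho\in D$ is $\pi$ or $\pi'$. So each $\rho\in D$ agrees on all of $E$ with $\pi$, or on all of $E$ with $\pi'$.

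Some pair $\{a,b\}\in E$ is adjacent in $\pi$. Swapping it gives an order $\tau\notin D$. We reach a contradiction by showing that $D\cup\{\tau\}$ is peak-pit. Only triples $\{a,b,c\}$ need checking, and by symmetry we may assume that $\pi$ gives $abc$ and $\tau$ gives $bac$.

If $\pi'$ gives $bac$, nothing is added. If $\pi'$ gives $cba$, then only $abc$ and $cba$ occur in $D$, and $b$ remains never last. If $\pi'$ gives $bca$, then only $abc$, $acb$, $bca$ and $cba$ can occur in $D$. Since $D$ is peak-pit, $acb$ or $cba$ is missing. After adding $bac$, in the first case $b$ is never last, and in the second case $c$ is never first.
\end{proof}

Until Proposition \ref{prop:peakpit}, let $D$ be a unitary, ample, closed peak-pit domain with distinct sets $I_{xy}$, and suppose that it has no thin $k$-set. Put $\mathcal F_x=\{I_{xy}:y\ne x\}$. The members of $\mathcal F_x$ are nonempty, and any two are nested or disjoint by Lemma \ref{lem:basic}(2).

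For $J\subseteq D$, let $\alpha_x(J)$ be the largest size of a set $S\subseteq\{y:y>x\}$ such that every $y\in S$ has $I_{xy}\subseteq J$ and is sometimes first in $S\cup\{x\}$. Define $\beta_x(J)$ by reflection, using $y<x$ and ``last''. Proposition \ref{prop:rich} shows that both numbers are less than $k$. Write $v_x(J)=(\alpha_x(J),\beta_x(J))$. Vectors are compared coordinatewise, and $|v|$ is the sum of the coordinates of $v$.

\begin{lemma}\label{lem:vectors}
The vector $v_x(J)$ is nondecreasing in $J$, and $v_x(J\cup J')\ge v_x(J)+v_x(J')$ for disjoint $J,J'$. For $x<y$,
\begin{equation}\label{eq:step}
\alpha_x(I_{xy})>\alpha_y(I_{xy})\qquad\text{and}\qquad\beta_x(I_{xy})<\beta_y(I_{xy}).
\end{equation}
In particular $v_x(J)\ne0$ for $J\in\mathcal F_x$.
\end{lemma}
\begin{proof}
Monotonicity is clear, and by reflection it is enough to treat $\alpha$. Let $S$ and $S'$ be admissible for $\alpha_x(J)$ and $\alpha_x(J')$. They are disjoint. An order which ranks $y\in S$ first in $S\cup\{x\}$ lies in $J$. It therefore lies outside $J'$ and ranks $x$ above all of $S'$. The same holds with $S$ and $S'$ exchanged, so $S\cup S'$ is admissible for $\alpha_x(J\cup J')$.

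Next let $S$ be admissible for $\alpha_y(I_{xy})$. We show that $S\cup\{y\}$ is admissible for $\alpha_x(I_{xy})$. For $z\in S$ we have $I_{yz}\subsetneq I_{xy}$, so $I_{xz}\subseteq I_{xy}$ by \eqref{eq:trans}. An order which ranks $z$ first in $S\cup\{y\}$ lies in $I_{xy}$, so it also ranks $z$ above $x$. Finally, the sets $V_{yx}$ and $V_{yz}$, $z\in S$, intersect pairwise, by the strict inclusions and because each $V_{yz}$ contains the increasing order. By the Helly property some order ranks $y$ above all of $S\cup\{x\}$.
\end{proof}

If each $\mathcal F_x$ were a chain, the vectors at $x$ would form a chain, and by \eqref{eq:step} different alternatives would have different chains. That is the labelling proof of the cups and caps theorem. In general $\mathcal F_x$ branches, and we cut it into chains as follows.

The \emph{level} of $J\in\mathcal F_x$ is the pair formed by the numbers of binary digits of $\alpha_x(J)$ and $\beta_x(J)$, where $0$ has no digits. By Lemma \ref{lem:vectors}, two disjoint members of one level cannot both lie in a member of that level. Hence intersecting and having the same level is an equivalence relation on $\mathcal F_x$. We call its classes the \emph{segments at $x$}. Each segment is a chain, and it contains every member of $\mathcal F_x$ lying between two of its members.

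The \emph{type} of a segment is the list $u_1<\dots<u_r$ of the distinct values of $v_x$ on it. With $u_0=0$, the \emph{weight} of the type, and of the segment, is
\[
\prod_{i=1}^r\frac1{9\,|u_i-u_{i-1}|^3}.
\]
There are $h+1$ nonnegative integer vectors with coordinate sum $h$, and $\sum_{h\ge1}(h+1)h^{-3}<3$. So the weights of all possible types sum to at most $\sum_{r\ge1}3^{-r}=1/2$.

\begin{lemma}\label{lem:weight}
For each $x$, the product of the weights of all segments at $x$ is at least $2^{-184k}$.
\end{lemma}
\begin{proof}
We bound the product of the denominators, starting with those for $i=1$. There are $2m+1$ levels whose larger entry is $m$. Different segments of one level consist of disjoint sets, so by Lemma \ref{lem:vectors} such a level has at most $k/2^{m-1}$ segments. For each of them $9|u_1|^3\le2^{3m+7}$. The binary logarithm of the product of these factors is therefore at most
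\[
k\sum_{m\ge1}(2m+1)(3m+7)2^{1-m}=154k.
\]

Write $w(J)=|v_x(J)|$. Each factor with $i\ge2$ belongs to a \emph{jump}, that is, a pair $J'\subset J$ of consecutive members of a segment with different vectors. Its size $w(J)-w(J')$ is at most $w(J')$, since the levels agree. Fix $h\ge1$, and let $\mathcal G$ be the set of upper members $J$ of the jumps of size at least $h$. If $J\in\mathcal G$ and $K\in\mathcal F_x$ is a proper subset of $J$, then $K$ is contained in $J'$ or disjoint from it. In both cases $w(K)\le w(J)-h$.

It follows by induction that each $J\in\mathcal G$ contains at most $2w(J)/h-1$ members of $\mathcal G$, including itself. To see this, consider the maximal members of $\mathcal G$ properly contained in $J$. If there are none, use $w(J)\ge h$. If there is one, use $w(K)\le w(J)-h$. If there are several, they are disjoint, and their values of $w$ sum to at most $w(J)$.

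Summing over the maximal members gives $|\mathcal G|\le2w(D)/h\le4k/h$. Thus there are at most $4k$ jumps, and the $j$th largest has size at most $4k/j$. Their factors multiply to at most
\[
\prod_{j=1}^{4k}9(4k/j)^3\le(9e^3)^{4k}\le2^{30k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:once}
Let $p<x<y$ and $I_{px}\cap I_{py}\ne\emptyset$. Suppose that the segment of $I_{px}$ at $x$ and the segment of $I_{py}$ at $y$ have the same type. Then $I_{py}$ and $I_{xy}$ lie in different segments at $y$.
\end{lemma}
\begin{proof}
Suppose they lie in the same segment. Then $I_{py}$ is nested with both $I_{px}$ and $I_{xy}$, so these two are nested by Lemma \ref{lem:basic}(3). Since the types agree, the segment of $I_{px}$ at $x$ has a member $J$ with $v_x(J)=v_y(I_{xy})$. By \eqref{eq:step} the vectors $v_x(J)$ and $v_x(I_{xy})$ are incomparable, so $J$ and $I_{xy}$ are disjoint. Both are nested with $I_{px}$, and hence both are contained in it. Lemma \ref{lem:vectors} now gives
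\[
\alpha_x(I_{px})\ge\alpha_x(J)+\alpha_x(I_{xy})\ge2\alpha_x(J)+1 .
\]
This is impossible, since $J$ and $I_{px}$ have the same level.
\end{proof}

\begin{prop}\label{prop:peakpit}
Every peak-pit domain on at least $2^{369k}$ alternatives has a thin set of size $k$.
\end{prop}
\begin{proof}
Suppose not. By Lemma \ref{lem:basic}(4) and Lemma \ref{lem:simple} we obtain a domain as above on $n>2^{368k}$ alternatives. Build a splitting tree by classifying each $x\in Z^+$ by the type of the segment of $I_{px}$ at $x$, and each $x\in Z^-$ by the type of the segment of $I_{xq}$ at $x$. Give each step the weight of its type. The weights of the steps leaving a node sum to at most $1$. Hence the product of the weights on the path to some leaf $\{y\}$ is at most $1/n$.

On this path, a step with left pivot $p$ has the weight of the segment of $I_{py}$ at $y$. If $x$ is a later left pivot, then $x$ and $y$ both lie in the node entered at this step. By \eqref{eq:split} and Lemma \ref{lem:once}, the two steps use different segments at $y$. By reflection the same is true for right pivots. So each segment at $y$ is used at most twice, and Lemma \ref{lem:weight} gives $1/n\ge2^{-368k}$, a contradiction.
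\end{proof}

\subsection{General Condorcet domains}

A large domain without thin $k$-sets must have many triples which are not peak-pit. These produce a large set of alternatives which are all ranked alike relative to another large set.

\begin{lemma}\label{lem:module}
Let $k\ge4$ and $M=2^{369k}$. Let $D$ be a closed unitary Condorcet domain on $n\ge M^9$ alternatives with no thin $k$-set. Then there are $x\in X$ and disjoint sets $A,B\subseteq X\setminus\{x\}$, each of size at least $n/M^9$, such that the sets $V_{zx}$, $z\in B$, are pairwise nested and
\[
V_{zy}=V_{zx}\qquad\text{for all }y\in A,\ z\in B.
\]
\end{lemma}
\begin{proof}
By Proposition \ref{prop:peakpit}, every $M$-set contains a triple which is not peak-pit. So there are at least $\binom n3/\binom M3\ge(n/M)^3$ such triples. By Lemma \ref{lem:basic}(2) there is an $x$ such that $V_{yx}$ and $V_{zx}$ cross for at least $n^2/M^3$ pairs $\{y,z\}$. We say that $y$ and $z$ cross, or are nested, when these sets do.

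Let $S\subseteq\{y:y>x\}$ have at least two members, no two of them nested. For $y\in S$, the sets $V_{yx}$ and $V_{xz}$, $z\in S\setminus\{y\}$, intersect pairwise. By the Helly property $y$ is sometimes first in $S$. So $|S|<k$ by Proposition \ref{prop:rich}. By reflection the same holds for alternatives smaller than $x$. Dilworth's theorem \cite{dilworth} now partitions $X\setminus\{x\}$ into at most $2k$ chains of pairwise nested alternatives. Between two of them, $Y$ and $Z$, there are at least $\delta n^2$ crossing pairs, where $\delta=M^{-4}$.

A set which crosses two nested sets also crosses every set between them. So, if $Z$ is listed by inclusion, each $y\in Y$ crosses an interval of $Z$. At least $\delta n/2$ members of $Y$ have an interval of length at least $\delta n/2$. Cut $Z$ into consecutive blocks of size $\lfloor\delta n/4\rfloor\ge\delta n/8$ and a shorter remainder. There are at most $8/\delta$ blocks, and each of these long intervals contains one. Hence some block lies in the intervals of at least $\delta^2n/16$ members of $Y$.

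Put $m=\lfloor\delta^2n/32\rfloor\ge n/M^9$. We can choose $Y'\subseteq Y$ and $Z'\subseteq Z$, each of size $2m$, such that all pairs between them cross. The smallest sets in these two chains intersect, so some order ranks all of $Y'\cup Z'$ above $x$. Read this order from the top until $m$ members of one of $Y'$, $Z'$ have appeared. Let these form $B$, and let $A$ consist of the unread members of the other set. For $y\in A$ and $z\in B$ the string $zyx$ occurs, so $V_{zy}=V_{zx}$ by Lemma \ref{lem:basic}(1).
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for each $k\ge1$, every Condorcet domain on at least $C^k$ alternatives has a thin set of size $k$. Consequently, for $k\ge4$,
\[
2^{k-2}+1\le R_s(k)\le C^k.
\]
\end{theorem}
\begin{proof}
Take $C=2^{63\cdot369}$ and use induction on $k$. All sets of size at most three are thin. Let $k\ge4$, and suppose that $D$ has at least $C^k$ alternatives but no thin $k$-set. We may take $D$ closed and unitary. Put $r=\lfloor k/4\rfloor\ge k/7$. Then $C^r\ge M^9$, so Lemma \ref{lem:module} gives $x$, $A$ and $B$ with $|A|,|B|\ge C^{k-r}\ge C^{3r}$.

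List $B$ as $z_1,z_2,\dots$ with $V_{z_1x}\supseteq V_{z_2x}\supseteq\cdots$. For $i<j$ the string $z_jxz_i$ does not occur. One of the three cyclic strings $z_jz_ix$, $xz_jz_i$ and $z_ixz_j$ is also missing. Accordingly the pair $(z_i,z_j)$ satisfies (a), (b) or (c) of Lemma \ref{lem:apex}.

Each of these three relations is transitive. For (a), suppose it holds for $(z_i,z_j)$ and $(z_j,z_l)$. If an order ranks $z_l$ above $x$, then it ranks all three above $x$, and hence in the order $z_iz_jz_l$. Case (b) is symmetric, and (c) is equality of sets. As in \cite{seidenberg}, label each $z_j$ with the lengths of the longest chains ending at $z_j$ in the three relations. The labels are distinct, so one relation has a chain of length at least $|B|^{1/3}\ge C^r$.

By induction this chain contains a thin $r$-set $B_0$, and $A$ contains a thin $(k-r)$-set $A_0$. By Lemma \ref{lem:apex}, $B_0\cup\{x\}$ is thin. Let $\emptyset\ne A'\subseteq A_0$ and $B'\subseteq B_0$. The restriction of an order to $A'\cup B'$ is determined by its restrictions to $A'$ and to $B'\cup\{x\}$. Hence
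\[
|D(A'\cup B')|\le2^{|A'|-1}\,2^{|B'|}.
\]
So $A_0\cup B_0$ is a thin $k$-set, a contradiction. The lower bound is Theorem \ref{thm:lower}.
\end{proof}

Theorem \ref{thm:coherent} and the values for $k=4,5$ computed in \cite{local} suggest the following question.

\begin{problem}
Is $R_s(k)=2^{k-2}+1$ for all $k\ge4$?
\end{problem}

\section{Ramsey bounds for a single never condition}\label{sec:uniform}

It was observed in \cite{local} that $R_s(k)$ appears to be much smaller than $R_u(k)$ for small $k$. The two thresholds in fact grow at different rates, so Theorem \ref{thm:main} could not have been proved by finding uniform sets.

\begin{theorem}\label{thm:uniform}
For $k\ge4$,
\[
2^{(k-2)^3}\le\binom{2k-4}{k-2}^{(k-2)^2}<R_u(k)\le k^{29k^3}.
\]
\end{theorem}
\begin{proof}[Proof of the lower bound]
Erd\H{o}s and Szekeres \cite{es35,es60} gave $m=\binom{2k-4}{k-2}\ge2^{k-2}$ points $(s_i,t_i)$, with $s_1<\dots<s_m$ and no three collinear, which contain no $k$-cup and no $k$-cap. Here a cup, or cap, is a subsequence whose consecutive slopes increase, or decrease.

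We use two operations on an ample, copious, unitary Condorcet domain $F$ on $\{1,\dots,f\}$. Each gives a domain of the same kind on consecutive blocks of size $f$. Call a triple \emph{mixed} if it meets exactly two blocks.

In the first operation there are $m$ blocks. Place the $u$th member of block $i$ at the point $(s_i,t_i+\varepsilon u)$, with $\varepsilon>0$ small. For each real $\lambda$ which gives no ties, take the order which lists the points $(s,t)$ by increasing $t-\lambda s$. Also take the orders which list the blocks increasingly and arrange each block by an order of $F$. Triples inside a block behave as in $F$. A triple meeting three blocks has the four orders of $2N3$ if it is a cup, and those of $2N1$ if it is a cap. A mixed triple has the four orders of $1N3$ if its first two members share a block, and those of $3N1$ otherwise.

A uniform set for $1N3$ or $3N1$ thus has all but at most one of its members in one block. A uniform set for another condition has no mixed triple, so it lies in one block or has fewer than $k$ members. Apply the operation $k-2$ times, starting from a single alternative. We get a peak-pit domain $G$ on $m^{k-2}$ alternatives with no uniform $k$-set.

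The second operation is Fishburn's replacement scheme \cite{fishburn}. There is one block for each alternative of $G$. The blocks are arranged by an order of $G$, and each block by an order of $F$. Mixed triples now have the four orders of $3N2$ if their first two members share a block, and those of $1N2$ otherwise. A uniform set for one of these two conditions has all but at most one of its members in one block. Any other uniform set lies in one block or is a copy of a uniform set of $G$. Applying this operation $k-2$ times, again from a single alternative, gives $m^{(k-2)^2}$ alternatives with no uniform $k$-set.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $D$ be a unitary Condorcet domain with no uniform $k$-set. After losing a factor of at most $k$ in the number of alternatives, we may assume that it is ample.

In this proof let $\alpha_x(J)$ be the largest $r\ge0$ for which there are $x=x_0<\dots<x_r$ with
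\[
J\supseteq I_{x_0x_1}\supseteq\dots\supseteq I_{x_{r-1}x_r}.
\]
For $i<j<l$, \eqref{eq:trans} gives $I_{x_jx_l}\subseteq I_{x_jx_{j+1}}\subseteq I_{x_{j-1}x_j}\subseteq I_{x_ix_j}$. So the sequence is uniform for $2N3$, and $\alpha_x(J)<k$. Define $\beta_x$ by reflection and put $v_x=(\alpha_x,\beta_x)$. These vectors are nondecreasing in $J$, and they satisfy \eqref{eq:step}, since a sequence for $\alpha_y(I_{xy})$ can be preceded by $x$.

Consider a set $Z^+$ with pivot $p$. By \eqref{eq:split}, any two of the sets $I_{px}$, $x\in Z^+$, are nested or cross. If $I_{px}$ and $I_{py}$ cross and $x<y$, then $I_{xy}=I_{py}$ by Lemma \ref{lem:basic}(1), since $pxy$ occurs. So alternatives with pairwise crossing sets form a uniform set for $3N2$. By Dilworth's theorem, $Z^+$ can be partitioned into fewer than $k$ chains on which the sets $I_{px}$ are nested.

We build a splitting tree in which each step also assigns a \emph{height} to its pivot, in the manner of the online Ramsey arguments of \cite{cfs,fpss}. Classify $x\in Z^+$ by the following data:
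\begin{enumerate}
\item its chain;
\item the vector $v_x(I_{px})$;
\item a left pivot $p'$ of greatest height among those which appear earlier on the path and satisfy $I_{p'p}=I_{p'x}$, or the fact that there is none. Ties are broken by taking the earliest.
\end{enumerate}
For the step into a given class, denote the vector by $\nu(p)$ and call $p'$ the \emph{predecessor} of $p$. The height of $p$ is one more than that of $p'$, or $1$ if there is no predecessor. The set $Z^-$ is treated by reflection.

Fix a path from the root. Following predecessors from a left pivot of height $h$ gives pivots $p_1<\dots<p_h$ with $I_{p_ip_{i+1}}=I_{p_ip_j}$ for all $i<j$. They form a uniform set for $1N2$, so $h<k$.

Now let $p<x<y$ be left pivots on the path with the same height and the same value of $|\nu|$. We claim that they satisfy $3N1$. First, $I_{px}\ne I_{py}$, since otherwise $x$ would have greater height than $p$. So both $p$ and $x$ are sometimes in the middle of the triple, and by Lemma \ref{lem:basic}(1) the sets $I_{py}$ and $I_{xy}$ do not cross.

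Suppose they are nested. Then $\nu(p)=v_y(I_{py})$ and $\nu(x)=v_y(I_{xy})$ are comparable and have the same sum, so they are equal. The sets $I_{px}$ and $I_{py}$ lie in one chain, so $I_{px}$ and $I_{xy}$ are nested by Lemma \ref{lem:basic}(3). Hence $v_x(I_{xy})$ is comparable with $v_x(I_{px})=\nu(p)=v_y(I_{xy})$, contrary to \eqref{eq:step}. Thus $I_{py}$ and $I_{xy}$ are disjoint, which proves the claim.

There are fewer than $k$ heights and fewer than $2k$ values of $|\nu|$. So a path has fewer than $2k^3$ left pivots, and likewise fewer than $2k^3$ right pivots. Each node therefore has at most $2\cdot k\cdot k^2\cdot2k^3\le k^7$ children, and the tree has at most $k^{28k^3}$ leaves. The original domain had at most $k^{28k^3+1}<k^{29k^3}$ alternatives.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The ceiling of $2^{k-1}$ on the local diversity of Condorcet domains takes effect when the number of alternatives is exponential in $k$. Equivalently, on $n$ alternatives Black's domain has optimal abundance for subsets up to a size of order $\log n$, and not beyond that order. Among coherent domains the transition comes exactly after $2^{k-2}$ alternatives. Forcing a single never condition on $k$ alternatives of a unitary domain takes far more, namely $2^{k^{3+o(1)}}$ alternatives.

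Two gaps remain: the base of the exponential in $R_s(k)$ for general domains, and a factor $\log k$ in the exponent of $R_u(k)$.

\begin{thebibliography}{99}

\bibitem{black} D. Black. On the rationale of group decision-making. \emph{Journal of Political Economy} 56 (1948), 23--34.

\bibitem{cfs} D. Conlon, J. Fox and B. Sudakov. Hypergraph Ramsey numbers. \emph{Journal of the American Mathematical Society} 23 (2010), 247--266.

\bibitem{dilworth} R. P. Dilworth. A decomposition theorem for partially ordered sets. \emph{Annals of Mathematics} 51 (1950), 161--166.

\bibitem{er} P. Erd\H{o}s and R. Rado. Combinatorial theorems on classifications of subsets of a given set. \emph{Proceedings of the London Mathematical Society} (3) 2 (1952), 417--439.

\bibitem{es35} P. Erd\H{o}s and G. Szekeres. A combinatorial problem in geometry. \emph{Compositio Mathematica} 2 (1935), 463--470.

\bibitem{es60} P. Erd\H{o}s and G. Szekeres. On some extremum problems in elementary geometry. \emph{Ann. Univ. Sci. Budapest. E\"otv\"os Sect. Math.} 3--4 (1960/61), 53--62.

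\bibitem{fishburn} P. C. Fishburn. Acyclic sets of linear orders. \emph{Social Choice and Welfare} 14 (1997), 113--124.

\bibitem{fpss} J. Fox, J. Pach, B. Sudakov and A. Suk. Erd\H{o}s--Szekeres-type theorems for monotone paths and convex bodies. \emph{Proceedings of the London Mathematical Society} 105 (2012), 953--982.

\bibitem{spin} A. Karpov, K. Markstr\"om, P. Moros, S. Riis and B. Zhou. Spin recurrences and the asymptotic growth of Condorcet domains. arXiv:2612.32241 (2026).

\bibitem{local} A. Karpov, K. Markstr\"om, S. Riis and B. Zhou. Local diversity of Condorcet domains. arXiv:2401.11912 (2024).

\bibitem{coherent} A. Karpov, K. Markstr\"om, S. Riis and B. Zhou. Coherent domains and improved lower bounds for the maximum size of Condorcet domains. \emph{Discrete Applied Mathematics} 370 (2025), 57--70.

\bibitem{improved} A. Karpov, K. Markstr\"om, S. Riis and B. Zhou. Improved lower bounds for the maximum size of Condorcet domains. arXiv:2601.07336 (2026).

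\bibitem{ks} A. Karpov and A. Slinko. Constructing large peak-pit Condorcet domains. \emph{Theory and Decision} 94 (2023), 97--120.

\bibitem{li} G. Li. Equivalence of connected and peak-pit maximal Condorcet domains. arXiv:2505.19520 (2025).

\bibitem{ms} G. Moshkovitz and A. Shapira. Ramsey theory, integer partitions and a new proof of the Erd\H{o}s--Szekeres theorem. \emph{Advances in Mathematics} 262 (2014), 1107--1129.

\bibitem{ps} C. Puppe and A. Slinko. Condorcet domains, median graphs and the single-crossing property. \emph{Economic Theory} 67 (2019), 285--318.

\bibitem{seidenberg} A. Seidenberg. A simple proof of a theorem of Erd\H{o}s and Szekeres. \emph{Journal of the London Mathematical Society} 34 (1959), 352.

\bibitem{sen} A. K. Sen. A possibility theorem on majority decisions. \emph{Econometrica} 34 (1966), 491--499.

\bibitem{slinko} A. Slinko. Condorcet domains satisfying Arrow's single-peakedness. \emph{Journal of Mathematical Economics} 84 (2019), 166--175.

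\end{thebibliography}

\end{document}
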